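# The Optimal Worst-Case Accuracy of Hypergraph Reconstruction from Edge Multiplicities

Claude

*Autonomous unpublished manuscript*

## Abstract

A projected graph is often published with edge multiplicities, which count the hyperedges containing each pair of nodes. Wang and Kleinberg showed that the accuracy of the maximal clique algorithm can be doubly exponentially small in the number of hyperedges. They left open how much multiplicities can improve reconstruction. We answer this question in the worst case, for hypergraphs with at most $m$ hyperedges, each of size at least two.

When a Hadamard matrix of order $m\ge4$ exists, we give a domain on which no method has expected Jaccard score above $2m/2^m$, however much training data it receives. Our main result is that no example is harder by more than a constant factor. For every $m$, a randomized method that sees only $m$ and the multiplicities has expected score at least $c\,m/2^m$, where $c>0$ is absolute. This holds for any number of nodes and needs no node degrees. The optimal accuracy is therefore $\Theta(m/2^m)$ at Hadamard orders and $2^{-(1+o(1))m}$ in general. The method is not computationally efficient.

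## 1 Introduction

Projecting a hypergraph replaces each group of nodes by the pairs inside it. Hypergraph reconstruction tries to get the groups back. Wang and Kleinberg [1, 2] introduced a supervised version of this task and asked how much a projection can lose in the extreme case. For Sperner hypergraphs with $m$ hyperedges, they showed that the worst-case accuracy of the maximal clique algorithm is at most $2^{-\binom{m-1}{\lfloor m/2\rfloor-1}}$.

Many datasets also record how often each pair occurs, such as the number of papers two authors share. Wang and Kleinberg note that these multiplicities do not determine the hypergraph. They test a heuristic that uses them and list the general question as future work. We ask for the best accuracy that any method can guarantee from this input.

**The challenge.** Multiplicities are the off-diagonal entries of $BB^\top$, where $B$ is the incidence matrix. The diagonal holds the node degrees, and it is missing. With the diagonal, one could compute the column space of $B$ and list its at most $2^m$ Boolean vectors. Without it, the input does not determine that space. In Sec. 4, two hypergraphs with the same multiplicities together span $2m-8$ dimensions, and they disagree on every degree.

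**Previous work.** Lee, Lee and Shin [3] develop a supervised method that uses multiplicities. Recovery thresholds are known for random hypergraphs [4, 5, 6], including results for weighted projections [5]. LaRock and Lambiotte [7] study distinct hypergraphs with the same co-occurrence matrix. The closest worst-case work is by Feldmann, Issac and Rai [8]. They treat the missing diagonal as wildcards and find *some* consistent hypergraph with at most $m$ hyperedges, which need not resemble the true one. To our knowledge, the optimal worst-case accuracy had not been determined, even in its exponential order.

**The role of supervision.** Our hard example holds against a method that knows the domain's distribution exactly. Our matching method uses no training data. At Hadamard orders, supervision therefore improves the worst case by at most a constant factor.

**Our approach.** We build a single sampler that works for every hypergraph consistent with the input. Some of these hypergraphs have hyperedges that can be described in far fewer than $m$ bits. The others fall into classes, and within a class the hyperedges lie close to a common subspace. If there are many classes, each class contains many biased nodes. The bits saved on these nodes pay for naming the class.

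**Contributions.**

- We use a classical Hadamard design to show that no method can guarantee accuracy above $2m/2^m$ at Hadamard orders, even on uniform, regular, Sperner hypergraphs (Theorem 1).
- We prove that accuracy $\Omega(m/2^m)$ is attainable for every $m$, provided that no hyperedge is a singleton and running time is unrestricted (Theorem 2).
- We extend Odlyzko's bound on Boolean points in a subspace to points near a subspace, weighted by their distance, at the loss of a factor of two (Theorem 4).

All theorems are proved in Appendix A.

## 2 Preliminaries

**Hypergraph.** A hypergraph $\mathcal H=(V,\mathcal E)$ has a finite node set $V$ and a nonempty set $\mathcal E$ of distinct hyperedges. Every hyperedge has at least two nodes, since singletons leave no trace in a projection. We identify subsets of $V$ with vectors $x\in\{0,1\}^V$ and write $s=2x-\mathbf 1$. The incidence matrix $B$ has the hyperedges as columns. A hypergraph is *Sperner* if no hyperedge contains another.

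**Weighted Projection.** The *multiplicity* of a pair $u\ne v$ is $(BB^\top)_{uv}$. The *weighted projection* consists of $V$ and all multiplicities. A nonempty family of $0/1$ matrices with rows indexed by $V$ and with $m$ columns is *consistent* if its members have the same multiplicities.

Let $\mathbb E_B$ denote the average over the columns $x$ of $B$. Put $\Sigma_B=\mathbb E_B\,xx^\top$ and $d_B=\mathbb E_B\,x$. For two members of a consistent family, the vector $\delta=d_B-d_{B'}$ satisfies

$$\Sigma_B-\Sigma_{B'}=\operatorname{diag}(\delta),\qquad \|\delta\|_\infty\le1,\qquad |\operatorname{supp}\delta|\le 2m. \tag{1}$$

The last bound holds because $\Sigma_B$ and $\Sigma_{B'}$ have rank at most $m$.

**Hadamard Orders.** An integer $h\ge4$ is a *Hadamard order* if some $h\times h$ matrix with entries $\pm1$ has orthogonal rows. Examples are the powers of two, and $2(p+1)$ for every odd prime $p$ [9]. By the prime number theorem, the largest Hadamard order up to $m$ is $m-o(m)$.

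**Linear Algebra.** A node set used as a subscript denotes restriction to those coordinates. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of singular values. Recall that $\|MN\|_*\le\|M\|_F\|N\|_F$. All projectors are orthogonal. A projector is *supported on* $A$ if the vectors in its range vanish outside $A$.

## 3 Task Definition

- **Input:** the weighted projection of $\mathcal H$, and a bound $m\ge|\mathcal E|$.
- **Output:** a possibly random collection $\mathcal R$ of node sets.
- **Evaluation:** the Jaccard score, as in [1]. The optimal worst-case accuracy is
$$\alpha(m)=\sup_{\text{methods}}\ \inf_{\mathcal H:\,|\mathcal E|\le m}\ \mathbb E\,\frac{|\mathcal E\cap\mathcal R|}{|\mathcal E\cup\mathcal R|}.$$

The number of nodes and the running time are unrestricted. A *domain* is a distribution over hypergraphs. A *supervised* method also receives training hypergraphs drawn from the domain independently of the query.

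## 4 Worst-Case Analysis

Two questions organize this section. **Q1.** Which hypergraphs stay hard when multiplicities are known? **Q2.** Can the missing degrees produce harder ones?

Without multiplicities, no positive guarantee in terms of $m$ exists for $m\ge3$. Split $3t$ nodes at random into three equal parts, and take the three unions of two parts as hyperedges. The projection is always complete, and each set is a hyperedge with probability at most $3/\binom{3t}{t}$. Since the score is at most $|\mathcal E\cap\mathcal R|/|\mathcal R|$, its expectation tends to zero as $t$ grows.

With multiplicities, we have the following answer to Q1.

**Theorem 1.** *For every Hadamard order $h$, there is a domain of $(h-1)$-uniform, hence Sperner, hypergraphs with $h$ hyperedges, $2h-2$ nodes and all degrees $h/2$, on which every method has expected Jaccard score at most $2h/2^h$. This holds for supervised methods that know the domain, the multiplicities and the degrees.*

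If degrees were given, matching this bound would be easy. The column space of $BB^\top$ contains every hyperedge. As Odlyzko observed [10], a subspace of dimension $r$ contains at most $2^r$ Boolean vectors. Returning all of them scores at least $|\mathcal E|/2^{|\mathcal E|}\ge m/2^m$. The next example shows why this argument does not answer Q2.

**Example 1.** Let $m=2^k\ge16$, and index the hyperedges by $z\in\mathbb F_2^k$. Take two groups of nodes, each a copy of $\mathbb F_2^k\setminus\operatorname{span}(e_1,e_2)$. Hyperedge $z$ contains node $a$ of the first group when $a\cdot z=0$. It contains the whole second group when $z_1=z_2=1$, and none of it otherwise.

The multiplicities are $m/4$ within each group and $m/8$ across groups. Exchanging the groups therefore preserves the weighted projection, but it swaps the degrees $m/2$ and $m/4$. One column space consists of all vectors constant on the second group, and the other of all vectors constant on the first. Together they span all $2m-8$ dimensions.

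Our main theorem says that such ambiguity costs only a constant factor.

**Theorem 2.** *There is an absolute constant $c>0$ such that $\alpha(m)\ge c\,m/2^m$ for all $m\ge1$. Consequently,*
$$c\,\frac m{2^m}\le\alpha(m)\le2\,\frac m{2^m}\quad\text{at every Hadamard order } m,$$
*and $\alpha(m)=2^{-(1+o(1))m}$ as $m\to\infty$ through all integers.*

**Summary.** Multiplicities raise the optimal worst-case accuracy from zero to a singly exponential function of $m$. Where Hadamard designs exist, they are the hardest instances up to a constant factor.

## 5 Reconstruction Framework

### 5.1 Overview

The method behind Theorem 2 has four steps:

1. Guess the number of hyperedges.
2. Restrict to a small set of nodes that determines every possible hyperedge.
3. Sample subsets of these nodes from a distribution that suits all consistent hypergraphs.
4. Extend the samples to $V$ and return them.

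### 5.2 Node Reduction

**Theorem 3.** *Let $\mathcal F$ be a consistent family with $m$ columns in which every column has at least two ones. There are a set $V'\subseteq V$ with $|V'|\le5m^3$ and a map $D:\{0,1\}^{V'}\to\{0,1\}^V$ such that $D(x_{V'})=x$ for every column $x$ of every member of $\mathcal F$.*

The map $D$ takes a majority vote among $4m+1$ linear predictions. By (1), unknown degrees can spoil at most $2m$ of them.

### 5.3 Boolean Points Near a Subspace

A small change in degrees can tilt the column space. We therefore need to count points near a subspace, and we cannot afford to enlarge the base of the exponential.

**Theorem 4.** *Let $1\le|V|\le n$ and $\lambda=256\ln(2n)$. Let $L\subseteq\mathbb R^V$ be an affine subspace of dimension $r$, and put $w(x)=e^{-\lambda\operatorname{dist}(x,L)^2}$. There is a set $A\subseteq V$ with $r\le|A|\le2r$ for which the following hold, with sums taken over $x\in\{0,1\}^V$.*

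*(a) For every $y\in\{0,1\}^A$, we have $\sum_{x:\,x_A=y}w(x)\le2$.*

*(b) $\sum_xw(x)\le2^{2r-|A|+1}\le2^{r+1}$.*

*(c) For every $T\subseteq V$ and every projector $\Pi$ supported on $A\cup T$,*
$$\sum_xw(x)\,e^{|\Pi s|^2/8}\le2^{\,r+1+|T|/2+\operatorname{rank}(\Pi)/4}.$$

We call $A$ an *anchor* of $L$. Part (c) lets a sampler favor sets that are biased or correlated on the anchor.

### 5.4 Hyperedge Sampler

**Theorem 5.** *There is an absolute constant $C$ such that, for every consistent family $\mathcal F$ with $m$ columns and $|V|\le5m^3$, some distribution $q$ on $\{0,1\}^V$ satisfies*
$$\mathbb E_B\ln\frac1{q(x)}\le m\ln2+C\qquad\text{for all }B\in\mathcal F.$$

Thus one code describes the hyperedges of every consistent hypergraph in $m+O(1)$ bits on average.

**Complexity.** The construction ranges over all consistent hypergraphs, and we do not give an efficient implementation. We also make no attempt to optimize the constants. The value of $c$ supplied by the proof is extremely small.

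## 6 Additional Related Work

**Clique Partition.** The weighted edge clique partition problem asks whether a consistent hypergraph with at most $m$ hyperedges exists. Feldmann, Issac and Rai [8] reduce it to an annotated instance with $4^m$ nodes. Their reduction preserves the existence of a solution. Reconstruction requires preserving the hyperedges of all solutions, which Theorem 3 does.

**Designs.** The hypergraphs in Theorem 1 are the two-level orthogonal arrays of Plackett and Burman [11], with randomly relabeled levels.

**Anti-concentration.** The proof of Theorem 4 follows a plan used by Ball [12] for sections of the cube and by Rudelson and Vershynin [13] for small ball probabilities. Coordinates with a large projection are removed one at a time, and the Brascamp–Lieb inequality handles the rest. Ferber, Jain and Zhao [14] improve Odlyzko's bound under rank hypotheses. Our application needs a bound for arbitrary subspaces that loses only a constant factor.

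## 7 Conclusion

For hypergraphs without singletons, the best worst-case accuracy from edge multiplicities is $2^{-(1+o(1))m}$, and it is $\Theta(m/2^m)$ at Hadamard orders. Since $\alpha$ is nonincreasing, the Hadamard conjecture would extend the latter estimate to all $m$. We leave open the sharp constant, and whether a polynomial-time sampler can achieve the same order.

## A Proofs

### A.1 Proof of Theorem 1

Take a Hadamard matrix $H$ with rows $0,\dots,h-1$, and change column signs so that row $0$ is all ones. The nodes are the pairs $(i,\pm1)$ for $1\le i<h$. Draw $\sigma$ uniformly from $\{\pm1\}^{h-1}$ and set
$$E_j=\{(i,\sigma_iH_{ij}):1\le i<h\},\qquad j=1,\dots,h.$$
These sets are distinct because the columns of $H$ are distinct.

Rows $1,\dots,h-1$ are balanced and pairwise orthogonal. Hence every degree is $h/2$. Two nodes have multiplicity $h/4$ if their first coordinates differ, and $0$ otherwise. The method's entire input, and so its output $\mathcal R$, is independent of $\sigma$.

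A fixed set equals $E_j$ with probability at most $2^{1-h}$. Conditioned on any nonempty $\mathcal R$, the expected score is therefore at most $\mathbb E|\mathcal E\cap\mathcal R|/|\mathcal R|\le h2^{1-h}$. An empty output scores zero. ∎

### A.2 Proof of Theorem 2

We use Theorems 3 and 5. Choose $k\in\{1,\dots,m\}$ with probability $\frac14(\frac34)^{m-k}$, and return nothing with the remaining probability. Let $\mathcal F$ consist of the incidence matrices of all hypergraphs with $k$ hyperedges and the given multiplicities. If $\mathcal F$ is empty, return nothing. Otherwise apply Theorem 3, and then apply Theorem 5 to the restrictions to $V'$. Draw $k$ independent samples from $q$ and return their images under $D$.

Suppose $k=|\mathcal E|$, and assume without loss of generality that $C\ge1$. The AM–GM inequality gives $\sum_{x\in\mathcal E}q(x_{V'})\ge ke^{-C}2^{-k}$. Hence
$$\mathbb E|\mathcal E\cap\mathcal R|\ge(1-e^{-1})\sum_{x\in\mathcal E}\min\{1,k\,q(x_{V'})\}\ge(1-e^{-1})\,e^{-C}k^22^{-k},$$
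where we used $e^{-C}k^22^{-k}\le1$.

Also $|\mathcal E\cup\mathcal R|\le2k$. Including the probability of choosing this $k$, the expected score is at least an absolute constant times
$$(3/4)^{m-k}\,k\,2^{-k}=k\,(3/2)^{m-k}\,2^{-m}\ge\tfrac12\,m\,2^{-m}.$$
The upper bounds follow from Theorem 1 at the largest Hadamard order $h\le m$. ∎

### A.3 Proof of Theorem 3

Fix $B_0\in\mathcal F$, with rows $v_u\in\{0,1\}^m$. Choose disjoint node sets $I_1,\dots,I_{4m+1}$ in turn, so that $I_j$ indexes a basis of
$$\operatorname{span}\{v_uv_u^\top:u\notin I_1\cup\dots\cup I_{j-1}\}.$$
Their union $V'$ has at most $(4m+1)m^2\le5m^3$ nodes. For each $u\notin V'$ and each $j$, fix coefficients $a_w$ with
$$v_uv_u^\top=\sum_{w\in I_j}a_wv_wv_w^\top.$$
Taking diagonals gives $v_u=\sum_wa_wv_w$.

Let $B\in\mathcal F$ have rows $b_w$. By (1), the degrees of $B$ and $B_0$ agree throughout $I_j$ for at least $2m+1$ indices $j$. For such a $j$, we claim that $\hat b=\sum_{w\in I_j}a_wb_w$ equals $b_u$.

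The two Gram matrices on $I_j$ agree, so some orthogonal matrix maps $v_w$ to $b_w$ for all $w\in I_j$. It maps $v_u$ to $\hat b$, and therefore $\hat b\hat b^\top=\sum_wa_wb_wb_w^\top$. The diagonal of this identity shows that each entry of $\hat b$ equals its square. Thus $\hat b$ is Boolean.

For $w\in I_j$ and every node $y$, we have $\langle b_w,b_y\rangle=\langle v_w,v_y\rangle$. Hence $\langle\hat b,b_y\rangle=\langle v_u,v_y\rangle$.

- Taking $y=u$ gives $\langle\hat b,b_u\rangle=|\hat b|^2$, so $b_u-\hat b$ is Boolean.
- Taking $y\ne u$ gives $\langle b_u-\hat b,b_y\rangle=0$.

A nonzero entry of $b_u-\hat b$ would therefore mark a column equal to $\{u\}$. There is no such column, which proves the claim.

Define coordinate $u$ of $D(x_{V'})$ to be $1$ if a majority of the $4m+1$ forms $\sum_{w\in I_j}a_wx_w$ equal $1$, and $0$ otherwise. On $V'$, let $D$ copy its input. ∎

### A.4 Proof of Theorem 4

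We use the Gaussian form of Ball's Brascamp–Lieb inequality [12]. Suppose unit vectors $n_u$ and weights $c_u>0$ satisfy $\sum_uc_un_un_u^\top=I$ on a Euclidean space, and let $\xi$ be a standard Gaussian vector in that space. Then, for nonnegative measurable functions $f_u$,
$$\mathbb E\prod_uf_u(\langle\xi,n_u\rangle)^{c_u}\le\prod_u\big(\mathbb E f_u(\langle\xi,n_u\rangle)\big)^{c_u}.$$

**Choosing the anchor.** Start with $J=V$. Let $Q$ project $\mathbb R^J$ onto the orthogonal complement of the direction space of $L_J$, and put $c_u=Q_{uu}$. If some $c_u\ge1/64$, delete $u$ from $J$ and recompute. Let $A$ be the final set.

A deletion preserves $\dim L_J=r$, because $c_u>0$ means that $e_u$ is not a direction of $L_J$. At the end,
$$t:=|A|-r=\sum_{u\in A}c_u\le|A|/64,$$
so $r\le|A|\le2r$.

**Part (a).** At a deletion, completing the square in $x_u$ gives
$$\operatorname{dist}(x_J,L_J)^2=\operatorname{dist}(x_{J\setminus u},L_{J\setminus u})^2+c_u(x_u-a)^2,$$
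where $a$ depends only on $x_{J\setminus u}$. One of $0,1$ is at distance at least $1/2$ from $a$. Summing over $x_u$ therefore costs a factor of at most $1+e^{-\lambda/256}=1+\frac1{2n}$. After at most $n$ deletions,
$$\sum_{x:\,x_A=y}w(x)\le2e^{-\lambda\operatorname{dist}(y,L_A)^2}. \tag{2}$$

**Part (b).** Let $\xi$ be a standard Gaussian vector in the range of the final $Q$, and fix $y_0\in L_A$. Then
$$e^{-\lambda\operatorname{dist}(y,L_A)^2}=\mathbb E\,e^{i\sqrt{2\lambda}\langle\xi,y-y_0\rangle}.$$
Sum over $y\in\{0,1\}^A$, and apply Brascamp–Lieb with $n_u=Qe_u/\sqrt{c_u}$ for those $u$ with $c_u>0$. This gives
$$\sum_ye^{-\lambda\operatorname{dist}(y,L_A)^2}\le2^{|A|}\,\mathbb E\prod_u\big|\cos\big(\sqrt{\lambda/2}\,\xi_u\big)\big|\le2^{|A|}\prod_{u:\,c_u>0}\big(\mathbb E|\cos z_u|^{1/c_u}\big)^{c_u},$$
where $z_u\sim N(0,\lambda c_u/2)$.

Since $|\cos z|\le e^{-z^2/2}$ for $|z|\le\pi/2$, we have $|\cos z|^{1/c_u}\le\sum_{j\in\mathbb Z}e^{-(z-j\pi)^2/(2c_u)}$ for all $z$. Put $\mu=1+\lambda/2\ge64$. Gaussian integration, followed by comparison of the sum with an integral, gives
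$$\mathbb E|\cos z_u|^{1/c_u}\le\mu^{-1/2}\sum_{j\in\mathbb Z}e^{-j^2\pi^2/(2c_u\mu)}\le\mu^{-1/2}+\sqrt{2c_u/\pi}<\tfrac14 .$$
With (2), this yields $\sum_xw(x)\le2\cdot2^{r+t}4^{-t}=2^{r-t+1}$.

**Part (c).** Let $s$ be uniform on $\{\pm1\}^V$, and now let $\xi$ be a standard Gaussian vector in $\mathbb R^V$. Then
$$\mathbb E\,e^{|\Pi s|^2/4}=\mathbb E\,e^{\langle\Pi\xi,s\rangle/\sqrt2}\le\mathbb E\,e^{|\Pi\xi|^2/4}=2^{\operatorname{rank}(\Pi)/2}. \tag{3}$$
By (a) and (3),
$$\sum_xw(x)e^{|\Pi s|^2/4}\le2^{\,1+r+t+|T|+\operatorname{rank}(\Pi)/2}.$$
Combining this with (b) by Cauchy–Schwarz proves (c). ∎

### A.5 Proof of Theorem 5

For bounded $m$, the uniform distribution suffices. We therefore assume that $m$ exceeds a sufficiently large absolute constant. All implicit constants are absolute. Put
$$n=5m^3,\qquad\lambda=256\ln(2n),\qquad\theta=m^{-1/100},\qquad\eta=\theta^{1/10}.$$

Write $\|f\|_B^2=\mathbb E_Bf^2$ and $\tau_B(L)=\mathbb E_B\operatorname{dist}(x,L)^2$. For a given $B$, let $Z=(B-d_B\mathbf 1^\top)/\sqrt m$, so that $ZZ^\top$ is the covariance matrix of $x$. For nonempty $A\subseteq V$, define
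$$\varphi_A=\frac1{|A|}\sum_{u\in A}s_u,\qquad\ell_A=1+\varphi_A=\frac2{|A|}\sum_{u\in A}x_u.$$
By (1), for all $B,B'\in\mathcal F$,
$$\mathbb E_B[\ell_A\ell_{A'}]=\mathbb E_{B'}[\ell_A\ell_{A'}]+O(1/m)\qquad\text{if }|A|,|A'|\ge m/2. \tag{4}$$

A *code* is a function $F:\{0,1\}^V\to\mathbb R$ with $\sum_xe^{-F(x)}\le1$. Its *cost* on $B$ is $\mathbb E_BF$. The average of two codes is a code, by Cauchy–Schwarz. Codes $F_1,\dots,F_N$ can be *merged* into the code $\min_jF_j+\ln N$.

It suffices to find a code of cost at most $m\ln2+O(1)$ on every member of $\mathcal F$. We can then take $q\propto e^{-F}$.

A code is *quadratic of strength* $a\ge0$ if it has the form
$$a\operatorname{dist}(x,L)^2-b|\Pi s|^2+\text{const},$$
where $L$ is a linear subspace, $0\le b\le1$, and $\Pi$ is a projector supported on at most $4m$ nodes.

#### Saving bits on biased nodes

We use the restricted invertibility theorem [15, Theorem 2, with $\epsilon=1/2$] in the following form. If a nonzero matrix $M$ indexed by $T$ satisfies $0\preceq M\preceq I$, then some $U\subseteq T$ has $|U|\ge\lfloor\operatorname{tr}M/4\rfloor$ and $M_{UU}\succeq\frac{\operatorname{tr}M}{4|T|}I$.

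**Lemma 1.** *Fix a linear subspace $L$ of dimension $r\le m$, a set $T$ of at most $2m$ nodes, signs $\sigma\in\{\pm1\}^T$, and $0<\gamma\le1$. There is a quadratic code of strength $O(\lambda/\gamma^2)$ whose cost is at most*
$$r\ln2-\gamma^4|T|/128+O\big(1+\lambda\tau_B(L)/\gamma^2\big)$$
*on every $B$ satisfying both of the following:*

*(i) $\|Z_T\|_*\ge\gamma|T|$.*

*(ii) Some function $\varphi$ with $\|\varphi\|_B\le1$ has $\sigma_u\mathbb E_B[s_u\varphi]\ge\gamma$ for all $u\in T$.*

*Proof.* For empty $T$, use Theorem 4(b). Otherwise let $A$ be an anchor of $L$ and put $J=A\cup T$. Let $P$ project $\mathbb R^J$ onto $L_J$, and write $\tau=\tau_B(L)$. The two cases below do not depend on $B$.

*Case 1: $\operatorname{tr}P_{TT}\le\gamma^2|T|/8$.* Let $\Pi$ project onto $\operatorname{span}\{Pe_u:u\in T\}$. Then
$$Z_T=P_{TJ}\Pi Z_J+((I-P)Z_J)_T.$$
We have $\|P_{TJ}\|_F^2=\operatorname{tr}P_{TT}$, $\|\Pi Z_J\|_F^2\le\frac14\mathbb E_B|\Pi s|^2$ and $\|(I-P)Z_J\|_F^2\le\tau$. By (i),
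$$\gamma|T|\le\sqrt{\gamma^2|T|\,\mathbb E_B|\Pi s|^2/32}+\sqrt{|T|\tau}.$$
Squaring and using $(a+b)^2\le2a^2+2b^2$ gives $\mathbb E_B|\Pi s|^2\ge16|T|-32\tau/\gamma^2$. By Theorem 4(c),
$$\lambda\operatorname{dist}(x,L)^2-|\Pi s|^2/8+(r+1+|T|)\ln2$$
is a code. Its cost is at most $(r+1)\ln2-|T|+(\lambda+4/\gamma^2)\tau$.

*Case 2: $\operatorname{tr}P_{TT}>\gamma^2|T|/8$.* Restricted invertibility gives $U\subseteq T$ with $|U|\ge\gamma^2|T|/32-1$ and $P_{UU}\succeq(\gamma^2/32)I$. If $U$ is empty, then $\gamma^4|T|=O(1)$ and Theorem 4(b) suffices. Assume it is nonempty.

For $y\in\{0,1\}^U$, the affine space $L^y=\{f\in L_J:f_U=y\}$ is nonempty and has dimension at most $r-|U|$. If $x_U=y$, it contains the point
$$Px_J+P_{JU}P_{UU}^{-1}(x_J-Px_J)_U.$$
The second term lies in $L_J$ and has squared norm at most $32\gamma^{-2}|x_J-Px_J|^2$. Hence
$$\operatorname{dist}(x_J,L^y)^2\le(1+32\gamma^{-2})\operatorname{dist}(x,L)^2.$$

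Put $a=\lambda(2+32\gamma^{-2})$. Applying Theorem 4(a) to $L$ and Theorem 4(b) to $L^y$ gives
$$\sum_{x:\,x_U=y}e^{-a\operatorname{dist}(x,L)^2}\le\sum_{x:\,x_U=y}w(x)\,e^{-\lambda\operatorname{dist}(x_J,L^y)^2}\le2^{r-|U|+2}.$$
Let $\Pi$ project onto the vector $\sigma_U$. By (3), the function $a\operatorname{dist}(x,L)^2-|\Pi s|^2/4+(r+3)\ln2$ is a code. Finally, (ii) and Cauchy–Schwarz give
$$\mathbb E_B|\Pi s|^2\ge\gamma^2|U|\ge\gamma^4|T|/32-1. \qquad∎$$

#### Easy and hard members

Call $B$ *easy* if some quadratic code of strength at most $m^{0.05}$ has cost at most $m\ln2-m^{0.9}$ on $B$. Call it *hard* otherwise.

**Lemma 2.** *A single code has cost at most $m\ln2$ on all easy members.*

*Proof.* We use Maurey's sampling argument [16]. Fix $B_0\in\mathcal F$, and let $v_u$ be the rows of $B_0/\sqrt m$, so $|v_u|\le1$. Put $z_B=\sum_u(d_B-d_{B_0})_uv_u$. By (1), $z_B$ lies in the convex hull of the points $0$ and $\pm2mv_u$.

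Let $k=\lceil m^{0.8}\rceil$. The average of $k$ independent samples from this convex combination has expected squared distance at most $4m^2/k$ from $z_B$. So some such average is within $2m/\sqrt k$ of $z_B$. Grouping members by this average partitions $\mathcal F$ into at most $(2n+1)^k$ clusters.

Let $B,B'$ share a cluster, and put $\delta=d_B-d_{B'}$. Then $\delta^\top\Sigma_{B_0}\delta=|z_B-z_{B'}|^2\le16m^2/k$. By Cauchy–Schwarz and (1),
$$|\delta|^2=\mathbb E_B\langle\delta,x\rangle-\mathbb E_{B'}\langle\delta,x\rangle\le2\sqrt{16m^2/k+|\delta|^2}.$$
Hence $|\delta|=O(m^{0.3})$.

Consider a quadratic code $F$, and let $Q$ project onto $L^\perp$. By (1),
$$\mathbb E_BF-\mathbb E_{B'}F=\sum_u\delta_u\big(aQ_{uu}-4b\Pi_{uu}+4b(\Pi\mathbf 1)_u\big).$$
Here $\|\delta\|_1\le\sqrt{2m}\,|\delta|$ and $|\Pi\mathbf 1|\le\sqrt{4m}$. For $a\le m^{0.05}$, the difference is therefore $O(m^{0.85})$.

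In each cluster containing an easy member, take the code of one such member. Merging these codes gives cost at most $m\ln2-m^{0.9}+O(m^{0.85})+k\ln(2n+1)\le m\ln2$. ∎

**Lemma 3.** *Let $B$ be hard.*

*(a) There is a set $A_B$ with $m/2\le|A_B|\le2m$ such that every projector $\Pi$ supported on $A_B$ satisfies $\mathbb E_B|\Pi s|^2\le2\operatorname{rank}\Pi+9m^{0.9}$. In particular, $\|\varphi_{A_B}\|_B=O(\theta^5)$.*

*(b) If $|T|\le2m$, $\|\varphi\|_B\le1$ and $|\mathbb E_B[s_u\varphi]|\ge\theta$ for all $u\in T$, then $\|B_T/\sqrt m\|_*\le3\theta m$.*

*Proof.* Let $L$ be the column space of $B$, with dimension $r\le m$ and anchor $A_B$. Then $\tau_B(L)=0$. Theorem 4(c) with $T=\emptyset$ gives a quadratic code of strength $\lambda$. Since $B$ is hard,
$$\big(r+1+\tfrac14\operatorname{rank}\Pi\big)\ln2-\tfrac18\mathbb E_B|\Pi s|^2>m\ln2-m^{0.9}.$$
Taking $\Pi=0$ gives $r\ge m/2$, and rearranging gives the inequality in (a). The projector onto $\mathbf 1_{A_B}$ has $|\Pi s|^2=|A_B|\varphi_{A_B}^2$, which gives the last claim of (a).

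For (b), suppose $\|Z_T\|_*>2\theta m\ge\theta|T|$. The rows of $Z$ have norm at most one, so $|T|\ge2\theta m$. Lemma 1 with $\gamma=\theta$ then gives cost at most $m\ln2-m^{0.95}/64+O(1)$, at strength $O(m^{0.02}\ln m)$. This contradicts hardness. Hence
$$\|B_T/\sqrt m\|_*\le\|Z_T\|_*+|(d_B)_T|\le2\theta m+\sqrt{2m}\le3\theta m. \qquad∎$$

#### Comparing two hard members

Say that $B$ is *balanced on* $A$ if $\|\varphi_A\|_B^2\le5\theta$. The next lemma shows that a hard member can fail to be balanced on another's anchor only in the manner of Example 1.

**Lemma 4.** *Let $B,B'$ be hard, and put $A=A_{B'}$. Then $\|\ell_A\|_B^2=1+O(\theta^5)$. If $B$ is not balanced on $A$, then $\mathbb E_B\ell_A=\frac12+O(\theta)$, and some node $u$ has $\|2x_u-\ell_A\|_B^2=O(\theta)$.*

*Proof.* The first claim follows from (4) and Lemma 3(a). It implies $\|\varphi_A\|_B^2=-2\mathbb E_B\varphi_A+O(\theta^5)$. If $B$ is not balanced on $A$, we therefore have $|\mathbb E_B\varphi_A|\ge2\theta$.

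Let $R$ project onto the vectors supported on $A$ with coordinate sum zero, and put $N=R\Sigma_BR$. A projector $\Pi\preceq R$ of rank $j$ satisfies $\Pi x=\Pi s/2$. By (1) and Lemma 3(a) for $B'$,
$$\operatorname{tr}(\Pi\Sigma_B)\le\tfrac14\mathbb E_{B'}|\Pi s|^2+j\le2j+3m^{0.9}. \tag{5}$$
Thus the $j$ largest eigenvalues of $N$ sum to at most $2j+3m^{0.9}$.

Since $d_Bd_B^\top\preceq\Sigma_B$, the case $j=1$ gives $|Rd_B|^2=O(m^{0.9})$. For $u\in A$ we have $\mathbb E_Bs_u-\mathbb E_B\varphi_A=2(Rd_B)_u$. Hence $|\mathbb E_Bs_u|\ge\theta$ for all but $O(m^{0.92})$ nodes of $A$. Apply Lemma 3(b) to these biased nodes with $\varphi=1$. Each remaining row has norm at most one, so
$$\operatorname{tr}N^{1/2}\le\|B_A/\sqrt m\|_*\le4\theta m.$$

The eigenvalues of $N$ that are at most one therefore sum to at most $4\theta m$. At most $4\theta m$ eigenvalues exceed one, and by (5) they sum to $O(\theta m)$. It follows that
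$$\frac12\mathbb E_B\ell_A-\frac14\|\ell_A\|_B^2=\frac1{|A|}\sum_{u\in A}\|x_u-\ell_A/2\|_B^2=\frac{\operatorname{tr}N}{|A|}=O(\theta).$$
Both remaining claims follow. ∎

**Lemma 5.** *Let $|A|\ge m/2$ and $0<\varepsilon\le5\theta$. Let $\mathcal C$ be a nonempty set of hard members, each with $\|\varphi_A\|_B^2\le\varepsilon$. Then any two members of $\mathcal C$ satisfy $\|d_B-d_{B'}\|_\infty\le3\sqrt\varepsilon$. Moreover, some linear subspace $L$ of dimension $r\le m$ satisfies*
$$\tau_B(L)=O\big(\eta\,(m-r+\varepsilon m)\big)\qquad\text{for all }B\in\mathcal C.$$

*Proof.* Fix $B'\in\mathcal C$. For $B\in\mathcal C$, write $\delta=d_B-d_{B'}$, and let $\bar\delta$ be its average on $A$. For $u\ne v$, we have $(\mathbb E_B-\mathbb E_{B'})[s_us_v]=-2(\delta_u+\delta_v)$. Averaging gives
$$(\mathbb E_B-\mathbb E_{B'})[s_u\varphi_A]=-2\delta_u-2\bar\delta+\frac{4\delta_u\mathbf 1_{u\in A}}{|A|},\qquad(\mathbb E_B-\mathbb E_{B'})[\varphi_A^2]=-4\bar\delta\Big(1-\frac1{|A|}\Big).$$
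Thus $|\bar\delta|\le\varepsilon/2$, and
$$|\delta_u|\le|\mathbb E_B[s_u\varphi_A]|+|\mathbb E_{B'}[s_u\varphi_A]|+\varepsilon\le3\sqrt\varepsilon\le\eta/2. \tag{6}$$

Let $L$ be spanned by the eigenvectors of $\Sigma_{B'}$ with eigenvalues at least $\eta$. Let $P$ project onto $L$, and put $Q=I-P$. In the decomposition $L\oplus L^\perp$, write
$$\Sigma_B=\begin{pmatrix}S_1&S_2^\top\\S_2&S_3\end{pmatrix}.$$
By (1) and (6), we have $S_1\succeq(\eta/2)I$, $S_3\preceq2\eta I$ and $S_2=Q\operatorname{diag}(\delta)P$. The Schur complement $S_3-S_2S_1^{-1}S_2^\top$ is positive semidefinite, has rank at most $m-r$, and has norm at most $2\eta$. Therefore
$$\tau_B(L)=\operatorname{tr}S_3\le2\eta(m-r)+\frac2\eta\sum_uP_{uu}\delta_u^2. \tag{7}$$

Let $T=\{u\in\operatorname{supp}\delta:|\mathbb E_B[s_u\varphi_A]|\ge\theta\sqrt\varepsilon\}$, and define $T'$ in the same way with $\mathbb E_{B'}$. Both sets have at most $2m$ nodes. Outside $T\cup T'$, (6) gives $\delta_u^2=O(\theta\varepsilon)$. Since $\operatorname{tr}P\le m$, these nodes contribute $O(\theta\varepsilon m)$ to the sum in (7).

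Next, $P\preceq I$ and $P\preceq\Sigma_{B'}/\eta\preceq(\Sigma_B+\|\delta\|_\infty I)/\eta$. Lemma 3(b) with $\varphi=\varphi_A/\sqrt\varepsilon$ gives
$$\operatorname{tr}P_{TT}\le\operatorname{tr}\big(P_{TT}^{1/2}\big)\le\eta^{-1/2}\big(3\theta m+2m\|\delta\|_\infty^{1/2}\big)=O(\eta^{-1/2}\theta^{1/4}m)=O(\eta^2m).$$
The same bound holds for $T'$, using $B'$. Since $\delta_u^2\le9\varepsilon$, the whole sum in (7) is $O(\eta^2\varepsilon m)$. ∎

#### Assembling the code

If there are no hard members, Lemma 2 finishes the proof. Assume there are some.

**Classes.** Choose hard members $B_1,B_2,\dots$ for as long as possible, requiring that $B_j$ is not balanced on any earlier set $A_i:=A_{B_i}$. Each $B_i$ is balanced on $A_i$ and $\mathcal F$ is finite, so the process stops, say after $g$ steps. Let $\mathcal C_i$ be the set of hard members balanced on $A_i$. These classes cover all hard members.

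Write $\ell_i=\ell_{A_i}$. For $i<j$, Lemmas 3(a) and 4 give
$$\mathbb E_{B_j}[\ell_i\ell_j]=\mathbb E_{B_j}\ell_i+O(\theta^5)=\tfrac12+O(\theta).$$
By (4), every $B\in\mathcal F$ therefore satisfies
$$\|\ell_i\|_B^2=1+O(\theta),\qquad\mathbb E_B[\ell_i\ell_j]=\tfrac12+O(\theta)\quad(i\ne j). \tag{8}$$

**Each other class supplies a biased node.** Fix $i$. For $j\ne i$, (8) gives $\|\ell_i-\ell_j\|_{B_i}^2=1+O(\theta)$, so $B_i$ cannot also be balanced on $A_j$. By Lemma 4, some node $u_j$ has $\|2x_{u_j}-\ell_j\|_{B_i}=O(\sqrt\theta)$. These nodes are distinct by (8). In particular, $g\le n+1$.

Let $T_i$ consist of $\min\{g-1,\lceil\ln^2m\rceil\}$ of these nodes. Whichever term attains the minimum,
$$2^{-16}|T_i|\ge\ln g-O(1). \tag{9}$$

Under $B_i$, the nodes of $T_i$ satisfy $\mathbb Ex_u=\mathbb Ex_u^2=\frac14+O(\sqrt\theta)$, and $\mathbb E[x_ux_v]=\frac18+O(\sqrt\theta)$ for $u\ne v$. By (1) and Lemma 5, the same estimates hold under every $B\in\mathcal C_i$.

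The covariance matrix on $T_i$ is therefore $\frac18I+\frac1{16}\mathbf 1\mathbf 1^\top$, up to an error of operator norm $O(\sqrt\theta\ln^2m)=o(1)$. Hence $\|Z_{T_i}\|_*\ge|T_i|/4$, and $\mathbb E_Bs_u\le-1/4$ for $u\in T_i$. So Lemma 1 applies throughout $\mathcal C_i$, with $\gamma=1/4$, $\sigma=-\mathbf 1$ and $\varphi=1$.

**A bounded number of codes serves each class.** Start with $(\mathcal C,A,\varepsilon)=(\mathcal C_i,A_i,5\theta)$. In each round, take $L$ and $r$ from Lemma 5, and let $A'$ be an anchor of $L$. Let $\Pi$ project onto $\mathbf 1_{A'}$, with $\Pi=0$ if $A'$ is empty. Let $F$ be the average of two codes:

- the code $\lambda\operatorname{dist}(x,L)^2-|\Pi s|^2/8+(r+2)\ln2$ from Theorem 4(c);
- the code of Lemma 1 for $L$ and $T_i$.

By (9), every $B\in\mathcal C$ satisfies
$$\mathbb E_BF\le r\ln2-\ln g+O\big(1+\lambda\tau_B(L)\big)-\tfrac1{16}\mathbb E_B|\Pi s|^2.$$
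Since $\lambda\eta=o(\sqrt\eta)$, Lemma 5 turns this into
$$\mathbb E_BF\le m\ln2-\ln g+O(1)+\Big[\frac{\sqrt\eta\,\varepsilon m}{32}-\frac{m-r}2-\frac{\mathbb E_B|\Pi s|^2}{16}\Big].$$

Call $B$ *served* if the bracket is at most $1$. If $r<m/2$ or $\varepsilon\le1/m$, every member of $\mathcal C$ is served.

Otherwise $|A'|\ge m/2$. Since $|\Pi s|^2=|A'|\varphi_{A'}^2$, every unserved member has $\|\varphi_{A'}\|_B^2\le\sqrt\eta\,\varepsilon$. If any remain, start a new round with these members, the set $A'$, and the parameter $\sqrt\eta\,\varepsilon$. As $\sqrt\eta=m^{-1/2000}$, all of $\mathcal C_i$ is served within $2001$ rounds.

We now have at most $2001g$ codes, and each hard member costs at most $m\ln2-\ln g+O(1)$ under one of them. Merging them gives cost at most $m\ln2+O(1)$ on all hard members. Merging once more with the code of Lemma 2 covers all of $\mathcal F$. ∎
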